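# Phase Transitions of Bayes Learning in Bernoulli Mixtures with Many Redundant Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaji, Watanabe and Watanabe gave a phase diagram for variational Bayes learning of a Bernoulli mixture, in terms of the Dirichlet hyperparameter $a$ and the Beta hyperparameter $b$. We study the exact posterior, with $M$ binary variables and $K$ components. Each true component is assumed to be nondeterministic or deterministic, and at least one is nondeterministic. If any two true components differ in sufficiently many coordinates relative to $K$, we find the $\log N$ coefficient of the free energy for all $(a,b)$. We then let $M\to\infty$ after the sample size $N$, with boundedly many true components that differ in a fixed fraction of the coordinates. The critical value of $a$ is asymptotic to $\min(1,b)M/J$ when $M^{J-2}\ll K\ll M^{J-1}$ for an integer $J\ge3$. It tends to $\min(1,b)/h^{-1}(R)$ when $K=\lfloor 2^{RM}\rfloor$ and $0<R<1$, where $h$ is the binary entropy. Below the transition the coefficient is obtained exactly. Above it, for $b<1$, the posterior has a deterministic phase even if no true component is deterministic.

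## 1 Introduction

A Bernoulli mixture, or latent class model, is usually fitted with more components than the data require. The prior then decides what the redundant components do. Kaji, Watanabe and Watanabe [1] described three possibilities for variational Bayes: they become empty, nondeterministic, or deterministic. The three regions of their diagram meet at $(a,b)=((M+1)/2,1/2)$ for every $K$. Recent variational theory for compact exponential families is in [7, 8].

The quantity being approximated, the Bayes free energy, is much less understood. Its $\log N$ coefficient is a real log canonical threshold [2], which is the input to the singular BIC [9]. Rusakov and Geiger [3] computed it for two components. Yamazaki and Kaji [4], the closest earlier work, stated an upper bound for general $K$, with equality for one redundant component. Rousseau and Mengersen [6] showed that the threshold for emptying is half the dimension of a component. However, they assume second-order identifiability, which fails here because a Bernoulli distribution is affine in each parameter.

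This paper treats up to exponentially many redundant components, under the assumptions on the true distribution in Section 4.

- For $K$ up to an explicit bound, of order $M$ for well separated true components, we obtain the coefficient for every $(a,b)$. If all true components are nondeterministic, the threshold is $M/2$ and $b$ has no effect.
- For $K\gg M$ and large $M$, both conclusions fail. The threshold descends through $M/3,M/4,\dots$ to a constant, and is multiplied by $\min(1,b)$.

In the second regime the critical curve, and the coefficient above it, are determined up to a factor $1+o(1)$. The crossovers $K\asymp M^j$ and the range $K\ge 2^{(1-o(1))M}$ are covered only by bounds.

## 2 Bernoulli mixture

For $x\in\{0,1\}^M$, $M\ge2$, let

$$B(x|\mu)=\prod_{i=1}^M\mu_i^{x_i}(1-\mu_i)^{1-x_i},\qquad p_\theta(x)=\sum_{k=1}^K\pi_kB(x|\mu_k).$$

Under the prior, denoted by $\Pr$, the mixing ratio $\pi$ is $\mathrm{Dir}(a,\dots,a)$ and each $\mu_{ki}$ is $\mathrm{Beta}(b,b)$, all independently. We put

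$$\beta=\min(1,b).$$

The samples $X=(x_1,\dots,x_N)$ are drawn independently from a strictly positive distribution $p^*$ in the model. The Bayes free energy and the empirical entropy are

$$F(X)=-\log\int\prod_{n}p_\theta(x_n)\,d\Pr(\theta),\qquad S(X)=-\frac1N\sum_n\log p^*(x_n).$$

An event holds *with high posterior probability* if its posterior probability tends to one in probability as $N\to\infty$, with $M$ and $K$ fixed.

## 3 Bayes free energy

Let $\|\cdot\|$ be the $\ell^1$ norm on functions of $x$, and let $V(\varepsilon)=\Pr(\|p_\theta-p^*\|\le\varepsilon)$. Apply resolution of singularities, as in [2], to $\sum_x(p_\theta(x)-p^*(x))^2$ and the linear functions defining the boundary. This makes both the polynomial and the prior locally monomial, and gives a number $\lambda=\lambda(a,b)$ with

$$\log V(\varepsilon)=2\lambda\log\varepsilon+O(\log\log(1/\varepsilon)).$$

We distinguish the phases by two order parameters,

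$$W=\sum_k\log\frac1{\pi_k},\qquad U=\sum_{k,i}\log\frac1{\mu_{ki}(1-\mu_{ki})}.$$

The following facts are standard.

**Lemma 1**

1. $F(X)-NS(X)=\lambda\log N+O_p(\log\log N)$.
2. If $\varepsilon_N\ge N^{-1/2}\log N$, the posterior probability of a set $A_N$ is at most $N^{\lambda+o_p(1)}\Pr(A_N,\ \|p_\theta-p^*\|\le\varepsilon_N)+o_p(1)$.
3. For $0<x<a$ and $\eta>0$, with high posterior probability,
$$\frac{\lambda(a+x,b)-\lambda(a,b)}x-\eta\le\frac W{\log N}\le\frac{\lambda(a,b)-\lambda(a-x,b)}x+\eta .$$
The same holds for $U$, with differences taken in $b$.

(Proof) If $\hat p$ is the empirical distribution, the likelihood ratio to $p^*$ is $\exp\{N\,\mathrm{KL}(\hat p\|p^*)-N\,\mathrm{KL}(\hat p\|p_\theta)\}$. It is at most $e^{O_p(1)}$ everywhere, and at least $e^{-O_p(1)}$ on $\|p_\theta-p^*\|\le N^{-1/2}$. By Pinsker's inequality it is $O_p(e^{-c\log^2N})$ on $\|p_\theta-p^*\|>N^{-1/2}\log N$. This proves 1 and 2.

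By 1, the posterior mean of $e^{\pm xW}$ is $N^{\lambda(a,b)-\lambda(a\mp x,b)+o_p(1)}$. Markov's inequality gives 3, and $U$ is treated in the same way. (Q.E.D.)

## 4 Main Results

**Assumption (A).** The true distribution is $p^*=\sum_{l=1}^{K^*}\pi_l^*B(\cdot|\mu_l^*)$, with all $\pi_l^*>0$ and $K^*\le K$. Of its components, $K_1^*\ge1$ are nondeterministic, $\mu_l^*\in(0,1)^M$. The other $\Delta K^*\ge0$ are deterministic, $\mu_l^*\in\{0,1\}^M$.

Let $D$ be the smallest number of coordinates in which two true components differ, with $D=M$ if $K^*=1$. The sizes of these differences are not restricted. Put

$$d^*=K^*-1+MK_1^*+Mb\,\Delta K^*,\qquad H_0=\Big\lfloor\frac{D-4K^*}{K^*+1}\Big\rfloor,$$

$$c^*=\begin{cases}M/2&(\Delta K^*=0),\\ \min(M/2,\,Mb)&(\Delta K^*>0).\end{cases}$$

We say that the posterior *empties* if, for every $\eta>0$, the $K-K^*$ smallest mixing ratios are below $N^{-1/2+\eta}$ with high posterior probability.

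**Theorem 1** Assume (A) and $K\le H_0$. For all $a,b>0$,

$$2\lambda=d^*+(K-K^*)\min(a,c^*).$$

If $a<c^*$, the posterior empties.

By Lemma 1, if $a>c^*$ then no mixing ratio is polynomially small in $N$. If $\Delta K^*=0$, then no $\mu_{ki}$ is polynomially close to 0 or 1, however small $b$ is.

The expression of [4], as quoted in [5, Section 4], contains $\min(a,M/2,Mb/2)$. It agrees with Theorem 1 for $b\ge1$, but not in general for $b<1$. In the range of Theorem 1, a component of substantial weight can approach only a true vertex, and displacements from a vertex cannot cancel (Lemma 3).

The next theorem needs no separation. Define

$$\sigma_{s,H}(r)=\frac rs\Big(1-\frac H{\binom rs}\Big)\quad\text{if }\binom rs>H,\qquad \sigma_{s,H}(r)=0\quad\text{otherwise},$$

$$\tau(H)=\max_{m,s\ge1,\ m+s\le M}\ \min\{m,\ \sigma_{s,H}(M-m)\},$$

where $m$ and $s$ are integers.

**Theorem 2** Assume (A). For all $a,b>0$,

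$$K\min\{a,\beta\tau(K)\}\le2\lambda\le d^*+(K-K^*)\min(a,c^*).\tag{1}$$

If $K\ge K^*+M$, then for every integer $1\le j\le M$,

$$2\lambda\le d^*+\frac{\beta MK}j+M^2+\sum_{s=1}^{j-1}\binom Ms.\tag{2}$$

For the main theorem we consider a sequence of models. Let $h$ be the binary entropy in bits, with inverse $h^{-1}:[0,1]\to[0,1/2]$.

**Growth Condition (G).** As $M\to\infty$, $K^*$ is bounded and $D\ge\gamma M$ for a fixed $\gamma>0$. In addition, one of the following holds.

- (G1) For a fixed integer $J\ge3$, $K/M^{J-2}\to\infty$ and $K/M^{J-1}\to0$.
- (G2) $\log K/\log M\to\infty$ and $K\le2^{(1-\gamma)M}$. In this case put $J=Mh^{-1}(M^{-1}\log_2K)$.

**Theorem 3** Assume (A) and (G), fix $b>0$, and put

$$a_c=\min(1,b)\,\frac MJ.$$

There is a sequence $\eta_M\to0$, independent of $a$, such that for all large $M$ and all $a>0$,

$$\min\{a,(1-\eta_M)a_c\}\ \le\ \frac{2\lambda-d^*}{K-K^*}\ \le\ \min\{a,(1+\eta_M)a_c\}.$$

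If $a<(1-\eta_M)a_c$, then $2\lambda=d^*+(K-K^*)a$ exactly, and the posterior empties.

Theorems 1–3 are proved in the Appendix. They determine the behavior of the posterior on both sides of the transition.

**Theorem 4** Assume (A) and (G), fix $b$, and let $aJ/M\to\alpha\in(0,\infty)$. For every $\eta\in(0,1)$ and all large $M$, the following hold with high posterior probability.

1. $W/(K\log N)$ is within $\eta$ of $1/2$ if $\alpha<\beta$, and of $0$ if $\alpha>\beta$.
2. $JU/(KM\log N)$ is within $\eta$ of $1/2$ if $b<\min(1,\alpha)$, and of $0$ if $b>\min(1,\alpha)$.
3. Under (G1), if $b<\min(1,\alpha)$, then at least $(1-\eta)KM$ of the $\mu_{ki}$ are within $N^{-(1-\eta)/(2J)}$ of 0 or 1.

(Proof) Since $d^*=O(M)=o(KM/J)$, Theorem 3 gives

$$\frac{2\lambda(a,b)}{KM/J}\to\min(\alpha,b,1)$$

for every $(\alpha,b)$. In each case of 1 and 2, this limit is locally affine in the relevant variable. Apply part 3 of Lemma 1 with a step $xM/J$ in $a$, or a step $x$ in $b$, where $x$ is a small constant. This proves 1 and 2. Part 3 is proved in A.5. (Q.E.D.)

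The resulting diagram is Fig. 1. The deterministic phase is present even when $\Delta K^*=0$.

```
 b
 |            |
 |   empty    |   nondeterministic
 1            +---------------------
 |         /
 |      /         deterministic
 |   /
 0-----------M/J-------------------- a
```

**Fig. 1.** Limiting phase diagram of the Bayes posterior under (A) and (G)

## 5 Examples

**Few components.** Take $M=784$ and ten nondeterministic true components that differ in every coordinate. For $10\le K\le67$ and every $b$, Theorem 1 gives $2\lambda=7849+(K-10)\min(a,392)$.

**Loss of emptying.** Take $M=100$ and $K^*=1$. For $2\le K\le48$ the threshold is $50$ for every $b$. For $K=1001$ and $b=0.01$, (2) with $j=2$ gives $2\lambda<10701$. The prior probability that 1000 mixing ratios are below $N^{-0.49}$ is $O(N^{-490a})$. By Lemma 1, the posterior fails to empty for every $a\ge11$.

**Design of hyperparameters.** In [1], small $a$ and small $b$ are suggested for extracting small clusters. For the exact posterior, the two should be decreased together. The rule

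$$a\le2\min(1,b)$$

guarantees emptying under Theorem 1, and under Theorem 3 for large $M$. The constant 2 cannot be increased. Indeed, for $K=\lfloor2^{RM}\rfloor$ we have $a_c\to\beta/h^{-1}(R)$, which tends to $2\beta$ as $R\to1$.

## 6 Conclusion

For separated true components, we obtained the Bayes phase diagram exactly when $K\le H_0$, and asymptotically under (G). Unlike the variational diagram stated in [1], it depends on the number of components. Many components can cancel one another's low-order moments, which lowers the threshold. With $M$ further components, they can also gather near a vertex far from every true component, which produces the factor $\min(1,b)$. The crossover regimes, and the exact coefficient above the transition for large $K$, are not settled here.

## References

1. D. Kaji, K. Watanabe, S. Watanabe. Phase transition of variational Bayes learning in Bernoulli mixture. *Australian Journal of Intelligent Information Processing Systems* 11(4), 2010.
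2. S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
3. D. Rusakov, D. Geiger. Asymptotic model selection for naive Bayesian networks. *JMLR* 6, 2005.
4. K. Yamazaki, D. Kaji. Comparing two Bayes methods based on the free energy functions in Bernoulli mixtures. *Neural Networks* 44, 2013.
5. T. Watanabe, S. Watanabe. Asymptotic behavior of Bayesian generalization error in multinomial mixtures. arXiv:2203.06884.
6. J. Rousseau, K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *JRSS B* 73, 2011.
7. C. Wang, Y. Yang. Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.
8. T. M. Pham, D. Le, N. Ho. Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.
9. M. Drton, M. Plummer. A Bayesian information criterion for singular models. *JRSS B* 79, 2017.
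10. E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 2009.
11. A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.
12. N. Anari et al. Smoothed analysis of discrete tensor decomposition and assemblies of neurons. *NeurIPS*, 2018.
13. X. Hu, G. Paouris. Small ball probabilities for simple random tensors. arXiv:2403.20192.
14. P. Gressman. On the Oberlin affine curvature condition. *Duke Mathematical Journal* 168, 2019.

## Appendix: Proofs of the theorems

In estimates of prior probabilities, constants may depend on $M,K,a,b,p^*$ and on fixed exponents. They do not depend on the precision or the mixing ratios. The sign $\lesssim$ also permits a fixed power of $\log(1/\varepsilon)$. We write $u^S=\prod_{i\in S}u_i$.

If $f$ is affine in each variable, then $\sum_xf(x)B(x|\mu)=f(\mu)$. Therefore $\|\sum_k\pi_kB(\cdot|\mu_k)-p^*\|=O(w)$ is equivalent to

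$$\sum_k\pi_kf(\mu_k)=\sum_l\pi_l^*f(\mu_l^*)+O(w)\tag{3}$$

for all such $f$ with bounded coefficients.

### A.1 Upper bounds in Theorem 2

We construct sets on which $\|p_\theta-p^*\|=O(\varepsilon)$. A set *costs* $c$ if its prior probability is at least a constant times $\varepsilon^c$. Such a set gives $2\lambda\le c$.

Placing $K^*$ components and their mixing ratios within $\varepsilon$ of the truth costs $d^*$. The redundant components can be added in three ways.

- Give them mixing ratios below $\varepsilon$, at cost $a$ each.
- Let them share the weight of a nondeterministic component and lie within $\sqrt\varepsilon$ of it, at cost $M/2$ each. The original component is then placed within $\varepsilon$ of the point that restores the first moments.
- Let them share the weight of a deterministic component, if there is one, and lie within $\varepsilon$ of it, at cost $Mb$ each.

This proves the upper bound in (1).

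For (2), put $\delta=\varepsilon^{1/j}$ and fix weights $\pi_1,\dots,\pi_n$ of sum at most one. We claim that

$$\mathrm{vol}\Big\{u\in[-\delta,\delta]^{nM}:\Big|\sum_k\pi_ku_k^S\Big|\le\varepsilon\ \text{ for all }S\ne\emptyset\Big\}\ge c\,\delta^{nM}\prod_{s=1}^{j-1}\delta^{(j-s)\binom Ms}.\tag{4}$$

The conditions with $|S|\ge j$ are automatic. Choose the columns $(u_{ki})_k$ in the order $i=1,\dots,M$. The conditions with $\max S=i$ concern linear forms in column $i$, bounded by $\delta^{|S|}$ on $[0,\delta]^n$.

Cut their ranges into intervals of length $\varepsilon$. This divides $[0,\delta]^n$ into at most $C\prod_S\delta^{-(j-|S|)}$ pieces, where the product is over $\max S=i$ and $|S|<j$. The difference set of the largest piece satisfies the conditions, and its volume is at least that of the piece. Fubini's theorem gives (4).

If $u$ is in this set, the components $\mu_k=\nu+u_k$ reproduce $(\sum_k\pi_k)B(\cdot|\nu)$ up to $O(\varepsilon)$. Let $\mu_1^*$ be nondeterministic. For $b\ge1$, replace it by such a cluster, with $\nu=\mu_1^*$, $n=K-K^*+1$ and weights bounded below. This gives (2).

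For $b<1$, take $\nu=(2\delta,\dots,2\delta)$ and $t_i=(\mu_{1i}^*-\nu_i)/(1-\nu_i)$. Splitting one coordinate at a time gives

$$B(\cdot|\mu_1^*)=\sum_{i=1}^Mt_i\prod_{i'<i}(1-t_{i'})\,B(\cdot|\nu_1,\dots,\nu_{i-1},1,\mu^*_{1,i+1},\dots,\mu^*_{1M})+\prod_{i=1}^M(1-t_i)\,B(\cdot|\nu).$$

All coefficients stay bounded below as $\delta\to0$. Fix the first $M$ components and their weights to precision $\varepsilon$. This costs at most $M(M+1)$, in place of the cost $M$ of $\mu_1^*$.

Replace the last term by a cluster of $n=K-K^*+1-M$ components. The Beta density on $[\delta,3\delta]$ has order $\delta^{b-1}$. By (4), the cluster costs at most $nMb/j+\sum_{s=1}^{j-1}\binom Ms$. This proves (2).

### A.2 Few components: proof of Theorem 1

Let $\varepsilon$ be a small power of $1/2$. A *cell* $\Omega$ is specified by powers of $1/2$,

$$1\ge\omega_1\ge\dots\ge\omega_K\ge\omega_{K+1}=\varepsilon.$$

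It consists of those $\pi$ with $\omega_k/2<\pi_k\le\omega_k$ when $\omega_k>\varepsilon$, and $\pi_k\le\varepsilon$ otherwise. Up to permutation of labels, $O(\log^K(1/\varepsilon))$ cells cover the simplex. In a nonempty cell $\pi_1$ is bounded below, so

$$\Pr(\Omega)\le C\prod_{k=1}^K\omega_k^a.\tag{5}$$

For $\omega_{n+1}\le w\le1$, define

$$E(n,w)=\Big\{\pi\in\Omega,\ \Big\|\sum_{k\le n}\pi_kB(\cdot|\mu_k)-p^*\Big\|\le(K-n+1)w\Big\}.$$

Call $(H,c)$ *admissible* if, for all $K^*\le n\le\min(H,K)$, all cells and all such $w$,

$$\Pr(E(n,w))\lesssim w^{d^*}\prod_{K^*<k\le n}\min(1,w/\omega_k)^c\prod_{K^*<k\le K}\omega_k^a.\tag{6}$$

**Lemma 2** If $(K,c)$ is admissible, then $2\lambda\ge d^*+(K-K^*)\min(a,c)$. If also $a<c$, the posterior empties.

(Proof) Take $n=K$ and $w=\varepsilon$ in (6). Each factor $(\varepsilon/\omega_k)^c\omega_k^a$ is at most $\varepsilon^{\min(a,c)}$. Summing over cells gives the inequality.

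If $a<c$, it is an equality by A.1, and (6) is at most $\varepsilon^{2\lambda}\prod_{k>K^*}(\varepsilon/\omega_k)^{c-a}$. Apply part 2 of Lemma 1, with $\varepsilon\asymp N^{-1/2}\log N$, to the cells with $\omega_{K^*+1}\ge N^{-1/2+\eta}$. (Q.E.D.)

Theorem 1 follows from Lemma 2, A.1 and the next lemma. The use of disjoint blocks of coordinates to separate components is familiar from identifiability theory [10].

**Lemma 3** $(H_0,c^*)$ is admissible.

(Proof) We have $D\ge(K^*+1)n+4K^*$. By (5), we may assume that $w$ is below a small constant. Call $k\le n$ *heavy* if $\omega_k\ge C_0w$, where $C_0$ is a large constant. The other labels contribute factors $\min(1,w/\omega_k)\ge1/C_0$ to (6).

*Step 1: locating the heavy components.* For a tuple $T=(i_1,\dots,i_{K^*})$ of distinct coordinates, put

$$g_T(\mu)=\prod_l(\mu_{i_l}-\mu^*_{li_l}).$$

For disjoint $T,T'$, (3) gives $|\sum_{k\le n}\pi_kg_T(\mu_k)g_{T'}(\mu_k)|\le Cw$. There cannot be $n+1$ pairwise disjoint tuples with $\sum_{k\le n}\pi_kg_T(\mu_k)^2>nCw$. Their Gram matrix would be strictly diagonally dominant, although its rank is at most $n$.

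Let $I_0$ be the union of a maximal disjoint family of such tuples. Then $|I_0|\le nK^*$, and $\pi_kg_T(\mu_k)^2\le nCw$ whenever $T$ avoids $I_0$.

Suppose $K^*\ge2$, and let $g_0$ be the smallest nonzero value of $|\mu^*_{li}-\mu^*_{l'i}|$. For a heavy $k$, put

$$A_l=\{i\notin I_0:|\mu_{ki}-\mu^*_{li}|\ge g_0/2\}.$$

For $l\ne l'$ we have $|A_l|+|A_{l'}|\ge D-nK^*\ge2K^*$. Hence there is $l=l(k)$ such that $|A_{l'}|\ge K^*$ for all $l'\ne l$. Given $i\notin I_0$, choose $T$ with $i_l=i$ and $i_{l'}\in A_{l'}$. With $u_{ki}=\mu_{ki}-\mu^*_{l(k),i}$, we obtain

$$|u_{ki}|\le C_1\sqrt{w/\pi_k}\qquad(i\notin I_0).\tag{7}$$

For $K^*=1$ this is immediate. The constant $C_1$ does not depend on $C_0$, so the right side is as small as we wish when $C_0$ is large.

There are finitely many choices of $I_0$ and of the groups $G_l=\{k\text{ heavy}:l(k)=l\}$. Fix one.

*Step 2: separating the groups.* Fix $l$. For every $l'\ne l$, choose two coordinates outside $I_0$ at which $\mu_l^*$ and $\mu_{l'}^*$ differ, all distinct. Let $I$ be the set chosen. Since $D-nK^*\ge4K^*$, a second such set $I'$ can be chosen disjoint from $I$.

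Let $f(\mu)$ be the product of the factors $(\mu_i-\mu^*_{l'i})/(\mu^*_{li}-\mu^*_{l'i})$ over the pairs $(l',i)$ chosen for $I$. Put $\rho_k=\pi_kf(\mu_k)$. By (7), $\rho_k=O(w)$ for $k\notin G_l$, and $\pi_k/2\le\rho_k\le2\pi_k$ for $k\in G_l$. Applying (3) to $f$ times at most two factors $\mu_i-\mu^*_{li}$ gives, for distinct $i,i'\notin I$,

$$\sum_{G_l}\rho_k=\pi_l^*+O(w),\qquad\sum_{G_l}\rho_ku_{ki}=O(w),\qquad\sum_{G_l}\rho_ku_{ki}u_{ki'}=O(w).\tag{8}$$

For $k\in G_l$ and $i\notin I_0$, (7) gives $(\rho_k-\pi_k)u_{ki}=O(w)$. Using $I'$ in place of $I$ when $i\in I$, we get

$$\sum_{G_l}\pi_ku_{ki}=O(w)\qquad(i\notin I_0).\tag{9}$$

Expand $f$ at $\mu_l^*$. Then (7)–(9) give $\sum_{G_l}\pi_k=\pi_l^*+O(w)$.

In particular, the smallest label of each group, its *anchor*, has a mixing ratio bounded below. Given the other ratios, $K^*-1$ anchor ratios are confined to intervals of length $O(w)$, and the last is determined. The possible $\pi$ therefore have probability at most

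$$Cw^{K^*-1}\prod_{k\text{ not an anchor}}\omega_k^a.\tag{10}$$

Fix $\pi$. Conditions (7)–(9) for different groups involve independent variables, so their probabilities multiply.

*Step 3: a deterministic group.* For each $i$, the $u_{ki}$ with $k\in G_l$ have one sign. Thus (8) and (9) force $|u_{ki}|\le Cw/\pi_k$ for every $i$. The probability is at most $C\prod_{G_l}(w/\pi_k)^{Mb}$.

*Step 4: a nondeterministic group.* Put $Q=\sqrt w\prod_{G_l}\sqrt{w/\pi_k}$. We show that the probability is $\lesssim Q^M$, treating the columns $u_{\cdot i}=(u_{ki})_{k\in G_l}$ in three rounds. On the range (7), the Beta density is bounded.

First, each column in $I$ has probability $O(Q)$, by (7) and (9). Fix these columns. This fixes $\rho$ and the inner product $\langle v,v'\rangle=\sum_{G_l}\rho_kv_kv'_k$.

Second, for $i\in I_0$, let $L_i\ge1$ be the least power of two with $\langle u_{\cdot i},u_{\cdot i}\rangle\le L_i^2w$. Each $L_i$ has $O(\log(1/\varepsilon))$ possible values, which we fix. A non-anchor entry lies in an interval centered at an interior point, of probability $O(L_i\sqrt{w/\pi_k})$.

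By (8), the anchor entry is then confined to an interval of length $O(w)$. If $L_i\sqrt w$ is below a small constant, the anchor stays away from the boundary, and this has probability $O(w)$. Otherwise we use $1=O(wL_i^2)$. Thus column $i$ has probability $O(QL_i^{n+1})$. Fix these columns too.

Third, normalize the all-one vector and the columns $u_{\cdot i}$ with $i\in I_0$ and $L_i>C_2$. By (8), their pairwise inner products are $O(1/C_2)$. For large $C_2$, their Gram determinant is at least $1/2$.

For $i'\notin I_0\cup I$, the vector $u_{\cdot i'}/\sqrt w$ has bounded norm by (7). By (8), its inner products with these unit vectors are $O(\sqrt w)$ and $O(1/L_i)$ respectively. Hence column $i'$ has probability $O(Q\prod_{i\in I_0}L_i^{-1})$. There are at least $M-nK^*-2K^*\ge n+1$ such columns. They cancel all the factors $L_i^{n+1}$, which proves the bound $Q^M$.

Finally, multiply (10) by the bounds of Steps 3 and 4. Each anchor contributes $w^M$ or $w^{Mb}$, and every other heavy component contributes at most $C(w/\omega_k)^{c^*}$. Both the anchors and the labels $1,\dots,K^*$ have $\omega_k$ bounded below, so exchanging these two sets changes only the constant. This gives (6). (Q.E.D.)

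### A.3 Many components: the lower bound in Theorem 2

We need the distance from a random vector of monomials to a subspace. Related estimates for random tensors are in [11–13]. Bounding a determinant below by a power of a measure is in the spirit of the Oberlin condition [14]. The exponent needed here is proved directly.

A random variable in $[0,1]$ *has exponent* $\kappa>0$ if every interval of length $\delta$ has probability at most $C\delta^\kappa$. A $\mathrm{Beta}(b,b)$ variable has exponent $\beta$. Fix $s$ and $H$, and write $\sigma=\sigma_{s,H}$. The parameter $y\ge0$ below is zero except in A.5.

**Lemma 4** Let $Z\subset\{1,\dots,n\}$, and let $z_1,\dots,z_n$ be independent with exponents $\beta_i=\beta+y1_{\{i\in Z\}}$. Put $v(z)=(z^S)_{|S|=s}$. If $0<t<\beta\sigma(n)+y\sigma(|Z|)$, then

$$\sup_{\dim L\le H}\mathbb E\,\mathrm{dist}(v(z),L)^{-t}<\infty,$$

where $L$ ranges over linear subspaces.

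(Proof) Let $\Phi(z)=(z^S)_{S\subset\{1,\dots,n\}}$, with subsets ordered by $\sum_{i\in S}2^i$. For a Borel set $T$ of probability $q>0$, let $\mathcal C(T)$ be the convex hull of $\pm\Phi(T)$.

We claim that, for every $\eta>0$, there are $\delta_1,\dots,\delta_n\in(0,1]$ with

$$\prod_i\delta_i^{\beta_i}\ge c_\eta q^{1+\eta},\tag{11}$$

and an upper triangular matrix with rows in $\mathcal C(T)$ and diagonal $(\delta^S)_S$. Here $c_\eta$ does not depend on $T$.

The claim is trivial for $n=0$. For the induction step, let $q(z')$ be the probability of the fiber of $T$ over $z'=(z_1,\dots,z_{n-1})$. Then

$$q=\int_0^1\Pr(q(z')\ge r)\,dr\le\frac q2+\log\frac2q\cdot\sup_r\,r\Pr(q(z')\ge r).$$

So for some $r$, the set $T'=\{q(z')\ge r\}$ has probability $q'$ with $rq'\ge q/(3\log(2/q))$. Each fiber over $T'$ contains two points at distance at least $2\delta_n$, where $\delta_n=cr^{1/\beta_n}$.

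Now $\Phi(z)=(\Phi(z'),z_n\Phi(z'))$. Taking half-differences within fibers shows that $(0,\delta_n\xi)\in\mathcal C(T)$ for every $\xi\in\mathcal C(T')$. The set $\mathcal C(T)$ also contains a vector of the form $(\xi,*)$. Applying these two facts to the rows of the matrix for $T'$ gives the matrix for $T$. Moreover,

$$\prod_i\delta_i^{\beta_i}\ge c\,r\,q'^{\,1+\eta/2}\ge c\,(rq')^{1+\eta/2}\ge c_\eta q^{1+\eta}.$$

This proves the claim.

Take $T=\{\mathrm{dist}(v(z),L)\le\rho\}$ with $\rho\le1$. Let $I$ be a set of $r$ coordinates with $\binom rs>H$. The principal submatrix indexed by the $s$-subsets of $I$ has determinant $(\prod_{i\in I}\delta_i)^{\binom{r-1}{s-1}}$. Its rows are bounded and lie within $\rho$ of a subspace of dimension at most $H$. Its determinant is therefore at most $C\rho^{\binom rs-H}$, and

$$\prod_{i\in I}\delta_i\le C\rho^{\sigma(|I|)}.$$

This also holds trivially when $\sigma(|I|)=0$. Use it with $I=\{1,\dots,n\}$ and with $I=Z$. By (11), $q^{1+\eta}\le C\rho^{\beta\sigma(n)+y\sigma(|Z|)}$, uniformly in $L$. Choose $\eta$ small and integrate this tail bound. (Q.E.D.)

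**Lemma 5** Let $G$ be a set of at most $H$ labels. Let the $\mu_{ki}$, $k\in G$, be independent with exponents $\beta+y1_{\{i\in Z_k\}}$. Let $I$ be a set of $m$ coordinates, and suppose

$$0<t_k<\min\{\beta m+y|Z_k\cap I|,\ \beta\sigma(M-m)+y\sigma(|Z_k\setminus I|)\}.\tag{12}$$

Then, uniformly in the fixed weights $\pi_k$, the function $g$ and $w>0$,

$$\Pr\Big(\Big\|\sum_{k\in G}\pi_kB(\cdot|\mu_k)-g\Big\|\le w\Big)\le C\prod_{k\in G}\min(1,w/\pi_k)^{t_k}.$$

In particular, under the prior, any common value $0<t_k=t<\beta\tau(H)$ is allowed.

(Proof) Condition on the components with $\pi_k\le w$ and absorb them into $g$. Number the others $1,\dots,n$. Let $v_k$ be the vector of monomials $\mu_k^S$ with $|S|=s$ and $S\cap I=\emptyset$. Put

$$d_k=\mathrm{dist}(v_k,\mathrm{span}(v_1,\dots,v_{k-1})).$$

Fix the coordinates outside $I$. For each $i\in I$, the event confines $\sum_k\pi_k\mu_{ki}v_k$ to a fixed ball of radius $Cw$. In the Gram–Schmidt basis of $v_1,\dots,v_n$, this system is triangular. It confines $\mu_{ni},\mu_{n-1,i},\dots,\mu_{1i}$ successively to intervals of lengths $Cw/(\pi_kd_k)$.

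The conditional probability is therefore at most

$$C\prod_k\min\Big(1,\frac w{\pi_kd_k}\Big)^{\beta m+y|Z_k\cap I|}\le C\prod_k\Big(\frac w{\pi_kd_k}\Big)^{t_k}.$$

Integrate over $v_n,v_{n-1},\dots,v_1$ in this order, using Lemma 4 at each step. (Q.E.D.)

Apply Lemma 5 to all $K$ components, multiply by (5), and sum over cells and orderings. This gives

$$V(\varepsilon)\lesssim\varepsilon^{\sum_k\min(a,t_k)}.\tag{13}$$

Letting $t_k\uparrow\beta\tau(K)$ proves the lower bound in (1), which is trivial if $\tau(K)=0$. This completes the proof of Theorem 2.

### A.4 Joining the two estimates: proof of Theorem 3

Lemma 3 captures the exact constant $d^*$ but allows few components. Lemma 5 allows many components but misses $d^*$. We use the first for the largest mixing ratios and the second for the rest, and choose the cut according to the cell.

**Lemma 6** Suppose $(H,c)$ is admissible, $K^*\le H\le H'$, $0<t<\beta\tau(H')$ and $t\le c$. Put

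$$\Lambda=\log\Big(1+\frac{t(H-K^*+1)}{d^*}\Big).$$

If $\Lambda>1$, then $(H',\,t(1-1/\Lambda))$ is admissible.

(Proof) Only $H<n\le\min(H',K)$ needs proof. Put

$$y_k=\max\{0,\log(\omega_k/w)\},\qquad Y=\sum_{K^*<k\le n}y_k.$$

For $K^*\le r\le H$, let $w'=\max(w,\omega_{r+1})=we^{y_{r+1}}$. Then $E(n,w)\subset E(r,w')$, and the latter event depends only on $\pi$ and $\mu_1,\dots,\mu_r$.

Condition on these variables and apply Lemma 5 to the labels $r+1,\dots,n$. Then apply (6) to $E(r,w')$, with $c$ decreased to $t$. Since $\min(1,w'/\omega_k)=e^{y_{r+1}-y_k}$ for $k\le r$, we obtain

$$\Pr(E(n,w))\lesssim w^{d^*}\exp\big\{-tY+(d^*+t(r-K^*))\,y_{r+1}\big\}\prod_{K^*<k\le K}\omega_k^a.$$

On the other hand,

$$\sum_{r=K^*}^Hy_{r+1}\le Y,\qquad\sum_{r=K^*}^H\frac t{d^*+t(r-K^*)}\ge\Lambda.$$

Hence some $r$ satisfies $(d^*+t(r-K^*))\,y_{r+1}\le tY/\Lambda$. This choice gives (6). (Q.E.D.)

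From here on, $o(\cdot)$ and $O(\cdot)$ refer to $M\to\infty$. We first show that

$$\tau(K)\ge(1-o(1))\frac MJ,\qquad2\lambda-d^*\le(1+o(1))\frac{\beta MK}J,\tag{14}$$

with error terms independent of $a$.

Under (G1), take $m=\lceil M/J\rceil$ and $s=J-1$. Then $K/\binom{M-m}s\to0$, which gives the first inequality. The second is (2) with $j=J$, because $M^2+\sum_{s<J}\binom Ms=O(M^{J-1})=o(MK)$.

Under (G2), we have $J\to\infty$ and $J\le(1/2-\gamma')M$ for some $\gamma'>0$. We use the standard bounds

$$\frac{2^{Mh(s/M)}}{\sqrt{8s}}\le\binom Ms\le\sum_{i\le s}\binom Mi\le2^{Mh(s/M)}\qquad(1\le s\le M/2).$$

The derivative of $x\mapsto Mh(x/M)$ is at least a constant $\kappa>0$ for $x\le(1/2-\gamma'/2)M$.

Take $s=\lceil J+\sqrt J\rceil$ and $m=\lceil M/s\rceil=o(M)$. Then $\binom Ms/K\ge2^{\kappa\sqrt J}/\sqrt{8s}\to\infty$. Also,

$$\binom{M-m}s\Big/\binom Ms\ge\Big(1-\frac s{M-m}\Big)^m,$$

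which is bounded below because $ms\le2M$ and, for large $M$, $s/(M-m)\le2/3$. This gives the first inequality in (14).

For the second, take $j=\lfloor J-\sqrt J\rfloor$ in (2). Its last two terms are at most $M^2+K2^{-\kappa\sqrt J}=o(K)$. This proves (14). Together with (1), it proves the upper bound of Theorem 3.

For the lower bound, note that $H_0\asymp M$, $d^*=O(M)$ and $c^*\ge\beta M/2$.

Under (G1), apply Lemma 6 to $(H_0,c^*)$, with $H'=K$ and $t=(1-o(1))a_c$ as allowed by (14). Here $t\asymp M$, so $\Lambda\to\infty$.

Under (G2), apply Lemma 6 twice. First take $H'=\lfloor M^{3/2}\rfloor$. The calculation for (G1) with $J=3$ shows that $(\lfloor M^{3/2}\rfloor,(1-o(1))\beta M/3)$ is admissible. Starting from this pair, take $H'=K$ and $t=(1-o(1))a_c$. Now $\beta\le t=o(M)$, so Lemma 6 applies, and $e^\Lambda$ grows at least as fast as a constant times $\sqrt M$.

In both cases $(K,(1-o(1))a_c)$ is admissible, with an exponent independent of $a$. Lemma 2 completes the proof of Theorem 3. (Q.E.D.)

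### A.5 Proof of part 3 of Theorem 4

Here $J$ is fixed, $\beta=b$, and $2\lambda=bKM/J+o(KM)$. Choose $y>0$ with $b+y<\min(1,\alpha)$, and put $\zeta=N^{-(1-\eta)/(2J)}$.

For a set $Z$ of at least $\eta KM$ pairs $(k,i)$, let $A_Z$ be the event that $\mu_{ki}\in[\zeta,1-\zeta]$ for all $(k,i)\in Z$. There are finitely many such sets for each $M$. It therefore suffices to show that, for all large $M$, every $A_Z$ has vanishing posterior probability.

Let $\Pr'$ be the prior in which the entries in $Z$ are $\mathrm{Beta}(b+y,b+y)$. On $A_Z$ we have $d\Pr\le C\zeta^{-y|Z|}\,d\Pr'$.

Put $Z_k=\{i:(k,i)\in Z\}$, $H=K$, $s=J-1$ and $m=\lceil M/J\rceil$. For a uniformly random set $I$ of $m$ coordinates, $|Z_k\cap I|$ has variance at most $m$. Hence some $I$ satisfies

$$\sum_k\big|\,|Z_k\cap I|-|Z_k|/J\,\big|\le K(\sqrt m+1).$$

Since $K=o(M^s)$, we also have $\sigma(r)\ge r/s-o(M)$ uniformly in $r\le M$. Thus (12) permits exponents with

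$$\sum_kt_k\ge\frac{bKM+y|Z|}J-o(KM),$$

uniformly in $Z$. They satisfy $t_k<(b+y)m<a$ for large $M$.

Apply (13) under $\Pr'$, with $\varepsilon\asymp N^{-1/2}\log N$. We obtain

$$\Pr(A_Z,\ \|p_\theta-p^*\|\le\varepsilon)\lesssim\zeta^{-y|Z|}\varepsilon^{\sum_kt_k}\lesssim\varepsilon^{\,2\lambda+\eta^2yKM/J-o(KM)}.$$

For large $M$ the exponent exceeds $2\lambda$, and part 2 of Lemma 1 completes the proof. (Q.E.D.)
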